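\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\DeclareMathOperator{\Lip}{Lip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{A necessary and sufficient condition for Lipschitz optimal transport from the Gaussian onto positive semi-log-concave densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $W:\R^d\to\R$ have Hessian bounded from below, and let $T$ be the Brenier map from the standard Gaussian measure onto the probability density proportional to $e^{-W}$. We prove that $T$ is globally Lipschitz if and only if $W$ tends to infinity and the Agmon distance of $W$ differs from a uniformly convex function by a bounded amount. The main step for sufficiency is a growth estimate that determines $T$ up to a bounded error. The constants are explicit, and depend on the dimension. As an application, we find exactly which $C^2$ norms give a Lipschitz map when $W=\|\cdot\|^2/2$.
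\end{abstract}

\section{Introduction}

This work is about deciding when the Brenier map $T$ from the standard Gaussian measure $\gamma$ onto a probability measure $\nu\propto e^{-W}$ is globally Lipschitz. By Caffarelli's contraction theorem \cite{Caf}, it is enough that $W$ be uniformly convex. Other sufficient conditions have been found since. Colombo, Figalli and Jhaveri \cite{CFJ} treated compactly supported perturbations. Gw\'o\'zd\'z obtained dimension-free bounds for semi-log-concave measures on convex bodies \cite{Gw1} and for Lipschitz perturbations of uniformly convex potentials \cite{Gw2}, the latter answering a conjecture of \cite{FMS}. There is also an exact characterization of contracting Brenier maps, due to Gozlan and Juillet \cite{GJ}, in terms of the cost of transport to all measures dominated by $\nu$ in the convex order. For $d\geq2$, we are not aware of an earlier necessary and sufficient condition that can be read off $W$ without solving a transport problem.

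A second line of research begins with the growth of $T$ at infinity. Upper bounds on $|T(x)|$ were proved, and then used to control $\nabla T$, in \cite{CF,CFS,AF}. Fathi \cite{Fat} showed that such bounds follow from monotonicity and concentration alone, and Gozlan and Sylvestre \cite{GS} estimated the increments of $T$ at large scales. The order of magnitude of $|T(x)|$ cannot settle the question, however: we shall see log-concave targets for which $T$ grows linearly and is not Lipschitz.

Our aim is to show that a growth estimate with a \emph{bounded} error does settle it. Assume only that $W$ is finite on $\R^d$ and that $\nabla^2W\geq-\Lambda$ for some $\Lambda\geq 0$. If $W$ tends to infinity, its Agmon distance \cite{Agm} is
$$u(y)=\inf\int\sqrt{2\,(W(z)-\min W)}\;|\dot z|\,dt,$$
the infimum being over curves joining $y$ to a fixed minimum point of $W$. The main result, Theorem \ref{thm_main}, is the following converse and extension of the qualitative part of Caffarelli's theorem:
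\begin{quote}
\emph{$T$ is globally Lipschitz if and only if $W$ tends to infinity and $u$ is the sum of a uniformly convex function and a bounded function. In that case $T(x)$ stays at bounded distance from the minimizers of $u-\la x,\cdot\ra$.}
\end{quote}
No convexity, homogeneity or upper bound on the Hessian of $W$ is required. The criterion shows that, within this class, the Lipschitz property is stable under bounded and Lipschitz perturbations of $W$. It can also be worked out completely when $W$ is half the square of a $C^2$ norm. For example, if $a,b$ is a basis of $\R^2$ and $W(y)=\frac12(\la a,y\ra^4+\la b,y\ra^4)^{1/2}$, then $T$ is Lipschitz exactly when $a$ and $b$ are \emph{not} orthogonal.

The Agmon distance appears because removing the determinant from the Monge-Amp\`ere equation leaves the eikonal equation $|\nabla u|^2/2=W-\min W$. There is no small parameter to justify this removal, and the logarithm of the determinant is in general unbounded. We use comparison functions for which it enters only as a difference between two points where the Hessians can be compared. Once the growth estimate is known, we pass to small scales with the two-point argument of \cite{Gw1}, which is in the spirit of \cite{AC}.

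The proofs rely on the source being Gaussian. Our constants depend on $d$, so we do not recover the dimension-free bounds of \cite{Caf,Gw2}. For the class considered here, an exponential dependence on $d$ cannot be avoided.

Below, $c$ and $C$ denote constants whose values are not tracked and may differ between occurrences.

\section{The general setting}

For $\kappa\in\R$, we call a function $g$ \emph{$\kappa$-convex} if $g-\kappa|\cdot|^2/2$ is convex, and \emph{uniformly convex} if this holds for some $\kappa>0$. Our standing assumption is
\begin{equation}\label{standing}
W:\R^d\to\R\ \text{ is $(-\Lambda)$-convex for some $\Lambda\geq0$, and }\int e^{-W}dy<\infty .
\end{equation}
Such a function is locally Lipschitz and has one-sided directional derivatives $W'(y;h)$. We write $\nu$ for the probability measure with density proportional to $e^{-W}$.

We need the theorem of Brenier and McCann \cite{Bre,McC}, together with Caffarelli's regularity theory in the form given in \cite[Theorem 1]{CEF}.

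\begin{thm}\label{thm_brenier}
Let $\Omega\subset\R^d$ be nonempty, open and convex. Up to null sets, there is a unique gradient of a convex function $T_\Omega=\nabla\varphi$ sending $\gamma$ onto $\nu(\,\cdot\,|\,\Omega)$. It is a $C^1$ diffeomorphism from $\R^d$ onto $\Omega$, and it is smooth if $W$ is smooth.
\end{thm}

We set $T=T_{\R^d}$. We shall mostly work with the Legendre transform $v=\varphi^*$, which we call the \emph{dual potential} on $\Omega$. It satisfies $\nabla v=T_\Omega^{-1}$, $\nabla^2v>0$ and
\begin{equation}\label{MA}
\log\det\nabla^2v=\tfrac12|\nabla v|^2-W+\text{constant}\qquad\text{on }\Omega .
\end{equation}
The map $T_\Omega$ is $\kappa^{-1}$-Lipschitz if and only if $v$ is $\kappa$-convex on $\Omega$. If $\Omega$ is bounded, then $\nabla v\in L^p(\Omega)$ for every $p<\infty$, because $\nabla v$ sends a density that is bounded from below onto $\gamma$. By Morrey's inequality, $v$ then extends continuously to $\overline\Omega$.

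\begin{defn}
Assume that $W(y)\to\infty$ as $|y|\to\infty$. Add a constant to $W$ so that $\min W=0$, fix $y_*$ with $W(y_*)=0$, and set
$$\mathcal A_t(z)=\int_0^t\left(\tfrac12|\dot z|^2+W(z)\right)ds$$
for $H^1$ curves $z$. The Agmon distance of $W$ is
$$u(y)=\inf\{\mathcal A_t(z);\ t>0,\ z(0)=y,\ z(t)=y_*\}.$$
\end{defn}

Optimizing the parametrization gives the formula of the introduction. Another choice of $y_*$ changes $u$ by a bounded function. Whenever $u$ appears, the normalization $\min W=0$ is understood. The next lemma collects standard facts from the calculus of variations.

\begin{lem}\label{lem_calib}
The function $u$ is locally Lipschitz, tends to infinity, and satisfies
\begin{equation}\label{domination}
u(z(0))\leq\mathcal A_t(z)+u(z(t))
\end{equation}
for all curves $z$ and all $t>0$. From every point starts a \emph{calibrated} curve, that is, a curve $z:[0,\infty)\to\R^d$ for which \eqref{domination} is an equality for all $t$. For such a curve, $z$, $\dot z$ and $\ddot z$ belong to $L^\infty$, and for almost every $t$
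\begin{equation}\label{EL}
\la\ddot z(t),h\ra\leq W'(z(t);h)\qquad\forall h\in\R^d.
\end{equation}
Moreover, $\dot z(t)=-\nabla u(z(t))$ at every $t\geq0$ such that $u$ is differentiable at $z(t)$.
\end{lem}

\begin{proof}
Concatenating curves gives \eqref{domination}, and applying it to segments shows that $u$ is locally Lipschitz. Since $\frac12|\dot z|^2+W\geq\sqrt{2W}|\dot z|$, the function $u$ tends to infinity. A curve can wait at $y_*$ at no cost, so $u(y)=\inf\{\mathcal A_1(z)+u(z(1));\ z(0)=y\}$. This infimum is attained, by weak compactness in $H^1$, and concatenating minimizers produces a calibrated curve.

Along a calibrated curve $u$ is nonincreasing, so $z$ is bounded. By \eqref{domination}, $z$ minimizes the action with fixed endpoints. Comparing $z$ with $z+s\zeta$ as $s\downarrow0$, where $\zeta$ is smooth and compactly supported in $(0,\infty)$, gives
$$-\int\la\dot z,\dot\zeta\ra dt\leq\int W'(z;\zeta)dt\leq C\int|\zeta|dt .$$
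Hence $\ddot z$ is bounded, and therefore so is $\dot z$. Taking $\zeta=\chi(t)h$, with $\chi\geq0$ and $h$ in a countable dense set, gives \eqref{EL}.

At a point of differentiability, \eqref{domination} along the line with velocity $-\nabla u$ gives $\frac12|\nabla u|^2\leq W$. For a calibrated curve through that point, $-\la\nabla u,\dot z\ra=\frac12|\dot z|^2+W\geq\frac12|\dot z|^2+\frac12|\nabla u|^2$, which forces $\dot z=-\nabla u$.
\end{proof}

If $u$ is close to a uniformly convex function, there is no reason for that function to solve the eikonal equation, even approximately. A discounted control problem repairs this.

\begin{lem}\label{lem_discount}
Assume that $|u-g|\leq\beta$ with $g$ a $\kappa$-convex function, $\kappa>0$, and let $\lambda=\kappa/2+2\Lambda/\kappa$. Then there is a $(\kappa/2)$-convex function $w\in C^1(\R^d)$ such that
$$|w-u|\leq\beta\qquad\text{and}\qquad\left|W-\tfrac12|\nabla w|^2\right|\leq2\lambda\beta .$$
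\end{lem}

\begin{proof}
Let $k=\kappa/2$ and $f=W+\lambda g$. Since $\lambda\kappa-\Lambda=k^2+\lambda k$, the function $f$ is $(k^2+\lambda k)$-convex. Define the finite function
$$w(y)=\inf_{z(0)=y}J(z),\qquad J(z)=\int_0^\infty e^{-\lambda t}\left(\tfrac12|\dot z|^2+f(z)\right)dt .$$
Let $z_0,z_1$ have finite cost, let $\zeta=z_1-z_0$ and $s\in[0,1]$. Then
\begin{align*}
(1-s)J(z_0)+sJ(z_1)-J(z_0+s\zeta)&\geq\frac{s(1-s)}2\int_0^\infty e^{-\lambda t}\left(|\dot\zeta|^2+(k^2+\lambda k)|\zeta|^2\right)dt\\
&\geq\frac{s(1-s)}2\,k|\zeta(0)|^2 .
\end{align*}
Indeed, the integrand equals $e^{-\lambda t}|\dot\zeta+k\zeta|^2-\frac d{dt}(ke^{-\lambda t}|\zeta|^2)$, and $e^{-\lambda t}|\zeta|^2$ is integrable. So $w$ is $k$-convex. By Fubini's theorem,
$$J(z)=\int_0^\infty\lambda e^{-\lambda t}\big(\mathcal A_t(z)+g(z(t))\big)dt .$$
If $g$ is replaced by $u$ in this formula, the infimum is $u(y)$, by Lemma \ref{lem_calib}. Hence $|w-u|\leq\beta$.

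We now use the dynamic programming principle
$$w(y)=\inf_{z(0)=y}\left\{\int_0^te^{-\lambda s}\left(\tfrac12|\dot z|^2+f(z)\right)ds+e^{-\lambda t}w(z(t))\right\}.$$
Let $p\in\partial w(y)$. Bounding $f$ and $w$ from below by supporting planes at $y$, the expression in braces is at least
$$w(y)+t\big(f(y)-\lambda w(y)\big)+O(t^2)+\int_0^t\left(\tfrac12e^{-\lambda s}|\dot z|^2+\la p+O(t),\dot z\ra\right)ds,$$
with error terms that do not depend on $z$. Minimizing over $\dot z$ and letting $t\to0$ gives $\frac12|p|^2\geq f(y)-\lambda w(y)$. The opposite inequality holds at points of differentiability, by taking $z(s)=y-s\nabla w(y)$. It extends to all subgradients, since they are convex combinations of limits of gradients.

The convex set $\partial w(y)$ is thus contained in a sphere, so it is a single point. Therefore $w$ is $C^1$, and $W-\frac12|\nabla w|^2=\lambda(w-g)$. We conclude since $|w-g|\leq2\beta$.
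\end{proof}

\section{Comparison estimates}

\subsection{From the eikonal equation to the transport map}

Let $\kappa>0$ and let $w\in C^1(\R^d)$ be $\kappa$-convex. We shall measure how well $w$ solves the eikonal equation by constants $B,L\geq0$ such that
\begin{equation}\label{eikonal}
|E(y)-E(y')|\leq B+L|y-y'|,\qquad\text{where }E=W-\tfrac12|\nabla w|^2,
\end{equation}
and we set
\begin{equation}\label{defN}
N=4d\log\left(2+\frac{2\Lambda}{\kappa^2}\right)+B+\frac{2L^2}{\kappa^2}.
\end{equation}
The following estimate says that $\nabla v$ is an approximate subgradient of $w$. Its proof combines doubling of variables \cite{CIL} with a third point on the segment, as in Korevaar's concavity maximum principle \cite{Kor}.

\begin{prop}\label{prop_growth}
Let $K=\{w\leq b\}$ with $b>\min w$, and assume that \eqref{eikonal} holds for $y,y'\in K$. Let $v$ be the dual potential on the interior $\Omega$ of $K$. Then for all $y_0\in K$ and $y_1\in\Omega$,
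\begin{equation}\label{approx_subgrad}
w(y_1)-w(y_0)-\la\nabla v(y_1),y_1-y_0\ra\leq\frac\kappa4|y_1-y_0|^2+\frac{8N}\kappa .
\end{equation}
\end{prop}

\begin{proof}
Let $\theta=(2+2\Lambda/\kappa^2)^{-1}$, so that $\theta\leq1/2$ and $\theta\Lambda\leq\kappa^2/2$. For $y_0,y_1\in K$, write $h=y_1-y_0$, $y_\theta=y_0+\theta h$ and
$$Z(y_0,y_1)=\frac{v(y_\theta)-v(y_1)}{1-\theta}+w(y_1)-w(y_0)-\frac\kappa4|h|^2 .$$
When $y_1\in\Omega$, the first term is at least $-\la\nabla v(y_1),h\ra$ by convexity. So it suffices to prove that $Z\leq8N/\kappa$.

Let $(y_0,y_1)$ be a maximum point of the continuous function $Z$ on $K\times K$. We may assume $h\neq0$, since otherwise the maximum is zero. As $w$ is strictly convex, $y_\theta\in\Omega$. Set
$$x=\nabla v(y_\theta),\qquad x_0=x+\frac\kappa2h,\qquad x_1=\nabla w(y_1),\qquad\delta=x_1-x_0 .$$

We first use maximality in $y_0$. It says that $x_0-\nabla w(y_0)$ lies in the outer normal cone of $K$ at $y_0$. This cone is $\{0\}$ if $y_0\in\Omega$, and $\R_+\nabla w(y_0)$ otherwise. In both cases
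\begin{equation}\label{first_point}
|x_0|\geq|\nabla w(y_0)|\qquad\text{and}\qquad\la\delta,h\ra\geq\la\nabla w(y_1)-\nabla w(y_0),h\ra\geq\kappa|h|^2 .
\end{equation}

Next we use maximality in $y_1$. The function $y\mapsto w(y)-\kappa|y-y_0|^2/4$ is convex, so $y_1$ remains a maximum point if we replace this function by its tangent plane at $y_1$. In other words, $y_1$ minimizes over $K$ the function
$$y\mapsto v(y)-v\big((1-\theta)y_0+\theta y\big)-(1-\theta)\la x_1-\kappa h/2,y\ra .$$
The first-order condition and the convexity of $v$ show that $y_1$ minimizes $v-\la x',\cdot\ra$ over $K$, where
$$x'=\theta x+(1-\theta)(x_1-\kappa h/2)=x+(1-\theta)\delta .$$
The only such minimizer is $T_\Omega(x')$. Hence $y_1\in\Omega$ and $\nabla v(y_1)=x'$. The second-order condition is then $\theta^2\nabla^2v(y_\theta)\leq\nabla^2v(y_1)$, and \eqref{MA} yields
\begin{equation}\label{second_point}
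2d\log(1/\theta)\geq\tfrac12\left(|x|^2-|x'|^2\right)+W(y_1)-W(y_\theta).
\end{equation}

To estimate the right-hand side, we use in turn the definition of $x'$, assumption \eqref{standing}, and \eqref{eikonal} together with \eqref{first_point}:
\begin{align*}
\tfrac12\left(|x|^2-|x'|^2\right)&=-(1-\theta)\left(\la x,\delta\ra+\tfrac{1-\theta}2|\delta|^2\right),\\
W(y_1)-W(y_\theta)&\geq(1-\theta)\left(W(y_1)-W(y_0)-\tfrac{\theta\Lambda}2|h|^2\right),\\
W(y_1)-W(y_0)&\geq\tfrac12\left(|x_1|^2-|x_0|^2\right)-B-L|h|=\la x_0,\delta\ra+\tfrac12|\delta|^2-B-L|h| .
\end{align*}
Inserting these into \eqref{second_point} and dividing by $1-\theta\geq1/2$, we get
$$4d\log(1/\theta)\geq\frac\kappa2\la\delta,h\ra+\frac\theta2|\delta|^2-\frac{\kappa^2}4|h|^2-B-L|h| .$$
Now $L|h|\leq\kappa^2|h|^2/8+2L^2/\kappa^2$, and $\kappa|h|^2\leq\la\delta,h\ra$. It follows that $\kappa\la\delta,h\ra/8\leq N$. Finally, since $v$ is convex and $w$ is $\kappa$-convex,
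$$Z(y_0,y_1)\leq-\la x,h\ra+\la x_1,h\ra-\frac{3\kappa}4|h|^2=\la\delta,h\ra-\frac\kappa4|h|^2\leq\frac{8N}\kappa .$$
\end{proof}

\subsection{From large scales to small scales}

The next lemma adapts the two-point argument that Gw\'o\'zd\'z \cite[Section 4]{Gw1} used for compactly supported targets. The role of the diameter is played here by a scale $R$ at which $\nabla v$ is already known to be strongly monotone.

\begin{lem}\label{lem_small}
Assume that $W$ is smooth. Let $K$ be a strictly convex body with interior $\Omega$, and let $v$ be the dual potential on $\Omega$. Let $R>0$ be such that $\la\nabla v(y')-\nabla v(y),y'-y\ra\geq R$ for all $y,y'\in\Omega$ with $|y'-y|=R$. Then
$$\Lip(T_\Omega)\leq R\exp\left(\frac{1+\Lambda R^2}8\right).$$
\end{lem}

\begin{proof}
For distinct $y,y'\in\Omega$, write $h=y'-y=re$ with $|e|=1$, and $\delta=\nabla v(y')-\nabla v(y)$. Let $A=\Lambda+R^{-2}$, take $\rho>0$ smaller than $R$ and than the diameter of $K$, and set
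$$f(r)=\int_\rho^re^{At^2/8}dt,\qquad\varepsilon=\inf\left\{\frac{\la\delta,e\ra}{f(r)};\ y,y'\in\Omega,\ \rho<r\leq R\right\}.$$
We shall prove that $\varepsilon\geq R^{-1}e^{-AR^2/8}$. Since $f(r)\geq r-\rho$, letting $\rho\to0$ then gives $\nabla^2v\geq R^{-1}e^{-AR^2/8}$, which is the claim.

We first check that the infimum is attained. Consider a convergent sequence of admissible pairs in which one of the points, say $y$, tends to $\partial K$. Then $|\nabla v(y)|\to\infty$, because $\nabla v$ is a homeomorphism from $\Omega$ onto $\R^d$. By strict convexity of $K$, the midpoints $m=(y+y')/2$ satisfy $\overline B(m,\sigma)\subset K$ for a fixed $\sigma>0$. As $v$ is bounded and convex,
$$\la\nabla v(y),m-y\ra+\sigma|\nabla v(y)|\leq\max_Kv-\min_Kv .$$
Hence $\la\delta,e\ra\geq\la\nabla v(m)-\nabla v(y),e\ra\to\infty$. Minimizing sequences therefore stay in a compact subset of $\Omega\times\Omega$. They also stay away from $r=\rho$, since $f(\rho)=0$ and $v$ is strictly convex. So $\varepsilon>0$ is attained at some pair $(y,y')$.

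If $r=R$, then $\varepsilon\geq1/f(R)\geq R^{-1}e^{-AR^2/8}$. Assume now that $r<R$, and let $\psi(r)=\varepsilon rf(r)$. The function $\Psi=\la\delta,h\ra-\psi(|h|)$ has a local minimum, equal to zero, at $(y,y')$. With $S=\nabla^2v(y)$ and $S'=\nabla^2v(y')$, the first-order conditions read
$$Sh=S'h=\psi'(r)e-\delta .$$
Since $\la\delta,e\ra=\varepsilon f$ and $\psi'=\varepsilon(f+rf')$, we deduce that
\begin{equation}\label{foc_small}
s:=\la Se,e\ra=\la S'e,e\ra=\varepsilon f',\qquad\la\delta,Sh\ra=\varepsilon f\psi'-|\delta|^2\leq\varepsilon^2rff'\leq\varepsilon^2r^2(f')^2 .
\end{equation}
Let $Q$ be the Hessian of $\psi(|\cdot|)$ at $h$. It is nonnegative, because $\psi',\psi''>0$. The second derivative of $\Psi$ along $(y+t\eta,y'+t\eta')$ gives
\begin{equation}\label{soc_small}
0\leq\nabla^3v(y')[\eta',\eta',h]-\nabla^3v(y)[\eta,\eta,h]+2\la S'\eta'-S\eta,\eta'-\eta\ra-\la Q(\eta'-\eta),\eta'-\eta\ra .
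\end{equation}

Take $\eta_1'=-\eta_1=e/\sqrt s$. For this pair, the last two terms of \eqref{soc_small} add up to
$$8-4\psi''/s=-4rf''/f'=-Ar^2.$$
In the hyperplane $(Se)^\perp=(S'e)^\perp$, choose a basis $\eta_2,\dots,\eta_d$ that is orthonormal for $S$ and orthogonal for $S'$. Set $\eta_i'=m_i\eta_i$, where $m_i=\la S'\eta_i,\eta_i\ra^{-1/2}$. For these pairs, the last two terms add up to at most $-2(m_i-1)^2/m_i\leq0$.

By construction $\sum\eta_i\otimes\eta_i=S^{-1}$ and $\sum\eta_i'\otimes\eta_i'=(S')^{-1}$. Differentiating \eqref{MA} in the direction $h$ gives
$$\sum_i\nabla^3v(y)[\eta_i,\eta_i,h]=\la\nabla v(y),Sh\ra-\la\nabla W(y),h\ra,$$
and similarly at $y'$. Summing \eqref{soc_small} over the $d$ pairs and using \eqref{foc_small}, we obtain
$$0\leq\la\delta,Sh\ra-\la\nabla W(y')-\nabla W(y),h\ra-Ar^2\leq r^2\left(\varepsilon^2f'(r)^2-R^{-2}\right).$$
Therefore $\varepsilon\geq1/(Rf'(r))\geq R^{-1}e^{-AR^2/8}$.
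\end{proof}

\subsection{From the transport map to the Agmon distance}

For the converse, we measure the distance from a point of $\R^{2d}$ to the graph of $T$ with a finite-difference variant of the Fitzpatrick function \cite{Fit}. Once this quantity is large, it grows exponentially along calibrated curves. Since these curves are bounded, it can never be large.

\begin{prop}\label{prop_converse}
Assume that $T$ is $\kappa^{-1}$-Lipschitz, and let $A=4+3\Lambda/\kappa^2$. Then $W$ tends to infinity, and there is a $(\kappa/2)$-convex function $g$ such that
$$0\leq u-g\leq\frac{8d^2A\log A}\kappa .$$
\end{prop}

\begin{proof}
As a Lipschitz image of $\gamma$, the measure $\nu$ satisfies $\nu(|z|\geq r)\leq Ce^{-cr^2}$. Let $|y|\geq2$ and $t=|y|^{-2}$. By \eqref{standing}, $W((1-t)y+tz)\leq\max(W(y),0)+C$ for all $|z|\leq1$. Hence
$$c|y|^{-2d}e^{-\max(W(y),0)}\leq\nu\big(B((1-t)y,t)\big)\leq Ce^{-c(|y|-1)^2},$$
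and $W$ tends to infinity.

The dual potential $v$ on $\R^d$ is $\kappa$-convex. Let $a=3\Lambda/\kappa$, $D=d\log A$ and
$$F(p,y)=\max_{h\in\R^d}\left\{v(y+h)-v(y+2h)+\la p,h\ra-\frac a2|h|^2\right\}.$$
The expression in braces is at most $\la p-\nabla v(y),h\ra-\kappa|h|^2$, and it vanishes at $h=0$. So maximizers exist and are locally bounded, and $F$ is locally Lipschitz.

Let $h$ be a maximizer, and set $x=\nabla v(y+h)$, $x'=\nabla v(y+2h)$ and $\delta=x'-x$. We have $\la\delta,h\ra\geq\kappa|h|^2$, and hence also $|\delta|^2\geq\kappa\la\delta,h\ra$. The first-order condition is $p=x'+\delta+ah$. By convexity of $v$,
\begin{equation}\label{F_upper}
F(p,y)\leq\la p-x,h\ra-\frac a2|h|^2=2\la\delta,h\ra+\frac a2|h|^2\leq\frac{4\kappa+a}{2\kappa}\la\delta,h\ra .
\end{equation}
The second-order condition gives $\nabla^2v(y+h)\leq4\nabla^2v(y+2h)+a\,\mathrm{Id}\leq A\nabla^2v(y+2h)$. Using first the convexity of $s\mapsto W(y+sh)+\Lambda s^2|h|^2/2$, and then \eqref{MA}, we get
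\begin{align}
W'(y;h)&\leq W(y+2h)-W(y+h)+\tfrac32\Lambda|h|^2\notag\\
&\leq D+\la\delta,x'\ra-\tfrac12|\delta|^2+\tfrac32\Lambda|h|^2 .\label{W_upper}
\end{align}

Now let $z$ be a calibrated curve, $p=-\dot z$, and $G(t)=F(p(t),z(t))$. The function $G$ is bounded and Lipschitz, by Lemma \ref{lem_calib}. At almost every $t$, its derivative can be computed with the maximizer $h$ held fixed. By \eqref{EL}, \eqref{W_upper} and \eqref{F_upper},
\begin{align*}
G'=\la\delta,p\ra-\la\ddot z,h\ra&\geq\tfrac32|\delta|^2+a\la\delta,h\ra-\tfrac32\Lambda|h|^2-D\\
&\geq\frac{3\kappa+a}2\la\delta,h\ra-D\ \geq\ \frac\kappa2G-D .
\end{align*}
Since $G$ is bounded on $[0,\infty)$, this forces $G(0)\leq2D/\kappa$. We have shown that
\begin{equation}\label{F_bound}
F(\nabla u(y),y)\leq2D/\kappa\qquad\text{wherever $u$ is differentiable.}
\end{equation}

It remains to turn \eqref{F_bound} into convexity. Let $y,y'$ be two points of differentiability, $k=y'-y$ and $t=1/(2A)$. Taking $h=tk$ at $y$ and $h=-tk$ at $y'$ in the definition of $F$, and using the convexity of $v$, we find
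\begin{align*}
\la\nabla u(y),k\ra&\leq\la\nabla v(y+2tk),k\ra+\frac{at}2|k|^2+\frac{2D}{\kappa t},\\
\la\nabla u(y'),k\ra&\geq\la\nabla v(y'-2tk),k\ra-\frac{at}2|k|^2-\frac{2D}{\kappa t}.
\end{align*}
Note that $\kappa(1-4t)-at=\kappa/2$. So the function $u_0=u-\kappa|\cdot|^2/4$ satisfies
$$\la\nabla u_0(y')-\nabla u_0(y),y'-y\ra\geq-M,\qquad M=8AD/\kappa .$$
For almost every pair $(y,y')$, $u_0$ is differentiable at almost every point of the segment $[y,y']$. Setting $j(s)=u_0(y+sk)$, we then have for $s\in(0,1)$
$$(1-s)j(0)+sj(1)-j(s)=\int_0^s\!\!\int_s^1\big(j'(\sigma)-j'(\tau)\big)d\sigma d\tau\geq-M\int_0^s\!\!\int_s^1\frac{d\sigma d\tau}{\sigma-\tau}\geq-M,$$
since the last double integral is at most $\log2$. By continuity, the resulting inequality holds for all pairs.

We conclude as Hyers and Ulam do \cite{HU}. By induction, $u_0(\sum\alpha_iy_i)\leq\sum\alpha_iu_0(y_i)+dM$ for all convex combinations of $d+1$ points. By Carath\'eodory's theorem, the convex envelope $g_0$ of $u_0$ satisfies $u_0-dM\leq g_0\leq u_0$. We take $g=g_0+\kappa|\cdot|^2/4$.
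\end{proof}

\section{Growth and Lipschitz estimates on optimal transport maps}

We can now state the main result.

\begin{thm}\label{thm_main}
Let $W:\R^d\to\R$ be $(-\Lambda)$-convex for some $\Lambda\geq0$, with $e^{-W}$ integrable. Let $T$ be the Brenier map from the standard Gaussian measure onto $\nu\propto e^{-W}$. The following are equivalent.
\begin{enumerate}
\item[(i)] $T$ is globally Lipschitz.
\item[(ii)] $W$ tends to infinity, and its Agmon distance $u$ is the sum of a uniformly convex function and a bounded function.
\item[(iii)] There is a uniformly convex $w\in C^1(\R^d)$ such that $W-\frac12|\nabla w|^2$ is bounded.
\end{enumerate}
If they hold, and $Y(x)$ denotes any minimizer of $u-\la x,\cdot\ra$, then $\sup_x|T(x)-Y(x)|<\infty$.
\end{thm}

If $W$ is $\kappa^2$-convex, the first computation in the proof of Lemma \ref{lem_discount}, with $\lambda=0$ and $k=\kappa$, shows that $u$ is $\kappa$-convex. So Caffarelli's condition is a special case of (ii). We shall deduce sufficiency from a quantitative statement.

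\begin{thm}\label{thm_quant}
Let $W$ and $T$ be as in Theorem \ref{thm_main}. Assume that \eqref{eikonal} holds on $\R^d$ for a $\kappa$-convex function $w\in C^1(\R^d)$, with $\kappa>0$, and let $N$ be given by \eqref{defN}. Then
$$\sup_{x\in\R^d}\left|T(x)-(\nabla w)^{-1}(x)\right|\leq\frac{6\sqrt N}\kappa\qquad\text{and}\qquad\Lip(T)\leq\frac{20\sqrt N}\kappa\exp\left(\frac{32\Lambda N}{\kappa^2}\right).$$
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm_quant}]
Consider first the situation of Proposition \ref{prop_growth}, with $W$ smooth. Let $x$ be such that $y_0=(\nabla w)^{-1}(x)$ lies in $K$, and take $y_1=T_\Omega(x)$. Then $\nabla v(y_1)=\nabla w(y_0)$, so the left-hand side of \eqref{approx_subgrad} is at least $\kappa|y_1-y_0|^2/2$. Hence
\begin{equation}\label{growth_K}
\left|T_\Omega(x)-(\nabla w)^{-1}(x)\right|^2\leq32N/\kappa^2 .
\end{equation}
Next let $y,y'\in\Omega$. Apply \eqref{approx_subgrad} with $y_0=(y+y')/2$, once with $y_1=y$ and once with $y_1=y'$, and add. Since $w(y)+w(y')-2w(y_0)\geq\kappa|y'-y|^2/4$, we get
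$$\la\nabla v(y')-\nabla v(y),y'-y\ra\geq\frac\kappa4|y'-y|^2-\frac{32N}\kappa .$$
When $|y'-y|=R:=16\sqrt N/\kappa$, the right-hand side equals $2\sqrt NR\geq R$. Lemma \ref{lem_small} gives
\begin{equation}\label{lip_K}
\Lip(T_\Omega)\leq\frac{16e^{1/8}\sqrt N}\kappa\exp\left(\frac{32\Lambda N}{\kappa^2}\right).
\end{equation}

In general, let $K_n=\{w\leq n\}$, and let $W_n$ be a mollification of $W$ with $|W_n-W|\leq1/n$ on $K_n$. It satisfies \eqref{standing} with the same $\Lambda$, and \eqref{eikonal} on $K_n$ with $B+2/n$ in place of $B$. The probability measures $\nu_n\propto e^{-W_n}\mathbf 1_{K_n}$ converge to $\nu$ in total variation. Their Brenier maps satisfy \eqref{growth_K} and \eqref{lip_K} with $N+2/n$ in place of $N$, so a subsequence converges locally uniformly. The limit is the gradient of a convex function and sends $\gamma$ onto $\nu$. It is therefore $T$, and both bounds pass to the limit.
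\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
Proposition \ref{prop_converse} shows that (i) implies (ii), Lemma \ref{lem_discount} that (ii) implies (iii), and Theorem \ref{thm_quant} that (iii) implies (i). For the last assertion, take $w$ from Lemma \ref{lem_discount}. Since $|u-w|\leq\beta$, the point $Y(x)$ minimizes the uniformly convex function $w-\la x,\cdot\ra$ up to $2\beta$. It is thus at bounded distance from $(\nabla w)^{-1}(x)$, and we apply Theorem \ref{thm_quant}.
\end{proof}

For fixed $\kappa$, $\Lambda$, $B$ and $L$, the bounds of Theorem \ref{thm_quant} are of order $\sqrt d$ and $e^{Cd}$. These orders cannot be improved in general, even when $B=L=0$. For the first, take $w(y)=\sum_iw_1(y_i)$ and $W=\frac12|\nabla w|^2$, where $w_1$ is a smooth, uniformly convex, nontrivial compactly supported perturbation of $t^2/2$. By \eqref{MA}, the one-dimensional map differs from $(w_1')^{-1}$ at some $t$, and the error at $(t,\dots,t)$ is $c\sqrt d$.

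For the second, let $\omega$ be smooth with $\omega'\geq1$, $\omega(s)=s$ for $s\leq0.01$, and $\omega(s)=s+2$ for $s\geq0.02$. The function $w(y)=d\int_0^{|y|/\sqrt d}\omega(s)ds$ is $1$-convex, and $W=\frac12|\nabla w|^2$ satisfies \eqref{standing} with $\Lambda$ independent of $d$. Under $\nu$, the variable $|y|/\sqrt d$ has density proportional to $s^{-1}e^{-dU(s)}$, where $U(s)=\omega(s)^2/2-\log s$. We have $U(0.02)>1+\max(U(0.01),U(1))$. The Cheeger constant of $\nu$ is therefore exponentially small in $d$. It is also at least $c/\Lip(T)$, so $\Lip(T)\geq e^{cd}$ for large $d$.

A first consequence of the criterion is a stability property that needs no convexity of the unperturbed potential.

\begin{cor}
Let $W$ and $\tilde W$ both satisfy \eqref{standing}, with Brenier maps $T$ and $\tilde T$ from $\gamma$. Assume that $W-\tilde W$ is the sum of a bounded function and a Lipschitz function. If $T$ is globally Lipschitz, then so is $\tilde T$, and $T-\tilde T$ is bounded.
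\end{cor}

\begin{proof}
The function $w$ given by Theorem \ref{thm_main} (iii) for $W$ satisfies \eqref{eikonal} for both potentials. Apply Theorem \ref{thm_quant} to each of them.
\end{proof}

When $W$ is uniformly convex and the perturbation is Lipschitz, the Lipschitz bound of \cite{Gw2} is stronger, since it is dimension-free and does not require a lower bound on $\nabla^2\tilde W$. The potentials covered here can however be far from convex. In the plane, with polar coordinates $(r,\vartheta)$, take
$$w=\frac{r^2}2\left(1+\frac8{5k^2}\cos k\vartheta\right),\qquad W=\tfrac12|\nabla w|^2,$$
with $k$ a large integer. In the polar frame, $\nabla^2w=\mathrm{diag}(1,1-\frac45\cos k\vartheta)+O(1/k)$. Moreover $\nabla^2W$ is bounded, so $T$ is Lipschitz. But the angular entry of $\nabla^2W$ is $1-\frac85\cos k\vartheta+\frac{16}{25}\cos2k\vartheta+O(1/k)$, which is negative when $\cos k\vartheta=5/8$. Being $2$-homogeneous and not convex, $W$ is not a Lipschitz perturbation of any convex function.

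Finally we turn to norms, for which the criterion becomes completely explicit. Only the curvature of the unit sphere at the points where its normal is radial matters.

\begin{thm}\label{thm_norm}
Let $W(y)=\|y\|^2/2$, where $\|\cdot\|$ is a norm on $\R^d$ of class $C^2$ away from the origin. The Brenier map from $\gamma$ onto $\nu\propto e^{-W}$ is globally Lipschitz if and only if $\nabla^2W(y)$ is positive definite at every $y\neq0$ such that $\nabla W(y)$ is parallel to $y$.
\end{thm}

In particular, $T$ is not Lipschitz for the $\ell^p$ norm when $2<p<\infty$ and $d\geq2$, although it has linear growth by \cite[Theorem 2.3]{Fat}. In the planar example of the introduction, $\nabla^2W$ degenerates exactly on the lines $a^\perp$ and $b^\perp$. There $\nabla W$ is parallel to $b$ and to $a$ respectively, so the condition holds if and only if $\la a,b\ra\neq0$.

\begin{proof}[Proof of Theorem \ref{thm_norm}]
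Here $y_*=0$. Extending curves by zero, we may view the action as a convex and $2$-homogeneous functional of curves on $[0,\infty)$. So $u$ is convex and $2$-homogeneous. If $u-g$ is bounded, then $u(y)=\lim_{r\to\infty}r^{-2}g(ry)$. By Theorem \ref{thm_main}, $T$ is therefore Lipschitz if and only if $u$ itself is uniformly convex.

Let $z$ be a calibrated curve starting from $y$, let $|e|=1$ and $\tau>0$, and set $\chi(t)=1-t/\tau$. Applying \eqref{domination} to $z\pm s\chi e$ on $[0,\tau]$ gives
\begin{equation}\label{second_diff}
u(y+se)+u(y-se)-2u(y)\leq\frac{s^2}\tau+\int_0^\tau\big(W(z+s\chi e)+W(z-s\chi e)-2W(z)\big)dt .
\end{equation}
Since $\nabla W$ is Lipschitz, the choice $\tau=1$ shows that $u$ is $C^1$ with Lipschitz gradient. By Lemma \ref{lem_calib}, the calibrated curves are then exactly the solutions of $\dot z=-\nabla u(z)$, and they satisfy $\ddot z=\nabla W(z)$. If $z,\tilde z$ are two solutions of the latter equation and $\zeta=\tilde z-z$, then
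\begin{equation}\label{jacobi}
\frac{d^2}{dt^2}\frac{|\zeta|^2}2=|\dot\zeta|^2+\la\nabla W(\tilde z)-\nabla W(z),\zeta\ra\geq0 .
\end{equation}

Assume that the condition fails. Then there are $y\neq0$, $\omega>0$ and a unit vector $e$ with $\nabla W(y)=\omega^2y$ and $\nabla^2W(y)e=0$. The curve $z(t)=e^{-\omega t}y$ solves $\ddot z=\nabla W(z)$. By \eqref{jacobi}, its squared distance to the calibrated curve from $y$ is convex in $t$. It is also bounded and vanishes at $t=0$, so the two curves coincide. As $\nabla^2W(z(t))e=0$ for all $t$, the right-hand side of \eqref{second_diff} is $s^2/\tau+o(s^2)$ as $s\to0$. Since $\tau$ is arbitrary, $u$ is not uniformly convex.

Assume now that the condition holds, and write $\nabla_{\bS}$ for the gradient on $\bS^{d-1}$. If $\nabla_{\bS}u(\xi)=0$, then $\nabla u(\xi)=\omega\xi$ for some $\omega$. The curve $e^{-\omega t}\xi$ is then calibrated, and so $\nabla W(\xi)=\omega^2\xi$. By compactness, there is $\alpha>0$ such that $\nabla^2W(\xi)\geq\alpha$ whenever $\xi\in\bS^{d-1}$ and $|\nabla_{\bS}u(\xi)|^2\leq\alpha$.

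Let $z$ be the calibrated curve from a point $y\neq0$. It never vanishes, and by homogeneity $\xi=z/|z|$ solves $\dot\xi=-\nabla_{\bS}u(\xi)$. Hence $\int_0^\infty|\nabla_{\bS}u(\xi)|^2dt\leq\max_{\bS^{d-1}}u$. With $\tau=1+\alpha^{-1}\max_{\bS^{d-1}}u$, the set
$$I=\{t\in[0,\tau];\ \nabla^2W(z(t))\geq\alpha\}$$
thus has measure at least $1$. Let $\tilde z$ be the calibrated curve from $\tilde y$. If $\tilde y$ is close enough to $y$, then $\la\nabla W(\tilde z)-\nabla W(z),\zeta\ra\geq\alpha|\zeta|^2/2$ on $I$. Moreover $\la\dot\zeta,\zeta\ra\leq0$ at time $\tau$, since $u$ is convex. Integrating \eqref{jacobi} over $[0,\tau]$ gives
$$\la\nabla u(\tilde y)-\nabla u(y),\tilde y-y\ra\geq\int_0^\tau|\dot\zeta|^2dt+\frac\alpha2\int_I|\zeta|^2dt\geq\min\left(\frac1{2\tau},\frac\alpha4\right)|\tilde y-y|^2 .$$
For the last step, we averaged the inequality $|\zeta(0)|^2\leq2|\zeta(t)|^2+2\tau\int_0^\tau|\dot\zeta|^2$ over $t\in I$. The constant does not depend on $y$, so $\nabla^2u$ is bounded from below by a positive constant almost everywhere. Since $\nabla u$ is Lipschitz, $u$ is uniformly convex.
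\end{proof}

\end{document}
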